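# A Short Proof of the Quadratic Lower Bound for Finding Local Minima in the Lattice

Claude

*Autonomous unpublished manuscript*

Beimel, Geller, and Kushilevitz proved that finding a local minimum of a boolean function on $n$ variables takes $\Omega(n^2)$ membership queries, even with randomization and even when the positive points form a single path. They used separate arguments for deterministic and randomized algorithms. We derive both bounds from one counting lemma and one explicit family of permutations. Choosing an extreme input gives their deterministic bound $\binom n2-1$, and averaging over all inputs gives one sixth of it for randomized algorithms. A small change to the permutations yields their asymptotically tight randomized bound, with the error term reduced from $O(n^{3/2})$ to $O(n)$.

## 1. INTRODUCTION

Exact learning algorithms often need to move from a positive example of a boolean function down to a locally minimal one. Angluin [2] does this with $n$ membership queries for monotone functions, and Bshouty [5] does it with $O(n^2)$ queries for arbitrary functions.

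The main theorem of Beimel, Geller, and Kushilevitz [3] says that the quadratic cost is unavoidable for any class containing $\mathcal P_n$, the indicator functions of the paths that descend from $1^n$ to a point of weight 2. Deterministic algorithms need $\binom n2-1$ queries [3, Theorem 3.1], and randomized algorithms need $\Omega(n^2)$ queries in expectation [3, Theorem 4.1]. For paths that end at weight 3, they sharpen the randomized bound to $n^2/4-8n^{3/2}$ [3, Theorem A.1].

We prove all three statements from the following observation. If two paths have different endpoints, the algorithm must query a point that lies on exactly one of them. Charge the first such query to the path that does *not* contain it. Each path will be compared with $\binom n2-1$ others, which are disjoint from one another once they leave it, so its charges fall on distinct queries. Some path is charged in all of its comparisons, and a random path is charged in each comparison with probability at least $1/6$.

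**Related Work.** The only earlier proofs known to us are those of [3]. The deterministic proof there bounds the size of a witness set by two nested inductions. The randomized proof selects a level that receives few queries, truncates the algorithm by two applications of Markov's inequality, fixes the coins and the top of the path, and estimates the fraction of paths hit. It gives about $\frac1{16}\binom n2$, and the tight constant takes two further lemmas. The proof below needs no induction, truncation, conditioning, or accounting by levels.

Several of its ingredients are known. The use of almost disjoint paths for the deterministic bound is due to [3]: it is sketched in their Section 3.3, which refers to the conference version for a full proof. We have not seen that version and claim no novelty for the paths themselves. Our extreme input plays the role of their adversary, which answers 0 whenever it can. Cyclic shifts are a standard source of disjoint paths in the cube [7], and counting disjoint modifications of an input is the idea behind block sensitivity [6]. Counting the pairs of related paths that a query separates is the idea of Aaronson's relational adversary method [1] (see also [4]), and fixing the coins is the easy direction of Yao's principle [8]. What we add is that the almost disjoint paths can be produced by permutations of *bounded order*, which makes the randomized bound an average of the deterministic argument. No result of these papers is used in the proofs.

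**Organization.** Section 2 fixes notation. Sections 3 and 4 prove the deterministic and the randomized bound. Appendix A obtains the tight leading constant.

## 2. PRELIMINARIES

Write $[a,b]=\{a,\dots,b\}$, which is empty if $a>b$, and write $[s]=[1,s]$. We identify $\{0,1\}^n$ with the subsets of $[n]$. A set $x$ is a *local minimum* of a boolean function $f$ if $f(x)=1$ and $f(x\setminus\{i\})=0$ for all $i\in x$.

An algorithm $\mathcal A$ for a class $\mathcal F$ receives a membership oracle for some $f\in\mathcal F$ and a positive point $u$ of $f$. It must always halt and return a local minimum contained in $u$. As in [3], $\mathrm{MC}(\mathcal A,\mathcal F)$ is the worst-case number of queries of a deterministic algorithm, and $\mathrm{RMC}(\mathcal A,\mathcal F)$ is the worst-case expected number for a randomized one. We use only the starting point $u=[n]$.

Fix $k$ with $2\le k\le n$. The main theorem is the case $k=2$, but the proof is the same for every $k$. A permutation $\pi$ of $[n]$ defines the path
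$$P(\pi)=\{\pi([s]) : k\le s\le n\}.$$
The indicator function $f_\pi$ of this path has exactly one local minimum, namely $\pi([k])$. Let $\mathcal P_n^k$ be the class of all the functions $f_\pi$. The classes called $\mathcal P_n$ and $\mathcal P_{n,n-2}$ in [3] are $\mathcal P_n^2$ and $\mathcal P_n^3$.

The *branch* of a permutation $\sigma$ is $B(\sigma)=P(\sigma)\setminus P(\mathrm{id})$. We compose permutations from right to left, so that
$$P(\pi\sigma)\setminus P(\pi)=\{\pi(x):x\in B(\sigma)\}. \tag{2.1}$$

DEFINITION 2.1. A set $\Sigma$ of permutations is a *fan* if $\sigma([k])\ne[k]$ for every $\sigma\in\Sigma$, and the branches of its members are pairwise disjoint.

## 3. THE DETERMINISTIC LOWER BOUND

Let $N=\binom n2-\binom k2$. For $k=2$ this is $\binom n2-1$.

THEOREM 3.1. *If $\mathcal P_n^k\subseteq\mathcal F$, then every deterministic algorithm $\mathcal A$ for $\mathcal F$ has $\mathrm{MC}(\mathcal A,\mathcal F)\ge N$.*

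We construct a fan of size $N$ in Section 3.1, and charge one query for each of its members in Section 3.2.

### 3.1. The Fan

There are $N$ pairs $1\le i<j\le n$ with $j>k$. For each of them, let $\sigma_{ij}$ be the permutation whose successive values are
$$j,\quad \underbrace{i,\ i-1,\ \dots,\ 1},\quad \underbrace{j-1,\ j-2,\ \dots,\ i+1},\quad \underbrace{j+1,\ \dots,\ n}, \tag{3.1}$$
where the last two blocks may be empty. In words, the list starts with $j$, goes once backwards around the cycle $1,2,\dots,j-1$ beginning at $i$, and leaves the rest in place.

LEMMA 3.1. *The permutations $\sigma_{ij}$ form a fan of size $N$.*

*Proof.* For $s\ge j$ we have $\sigma_{ij}([s])=[s]$. For $k\le s<j$, and in particular for $s=k$, the set $x=\sigma_{ij}([s])$ contains $j$ and so differs from $[s]$. Its other elements form an arc of the cycle $1,\dots,j-1$. This arc is neither empty nor the whole cycle, because $1\le s-1<j-1$. Hence $x$ determines the pair $(i,j)$: its largest element is $j$, and $i$ is the only point of the arc whose cyclic successor is outside the arc. The $N$ branches are therefore nonempty and pairwise disjoint. ■

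### 3.2. Counting the Queries

Fix a deterministic algorithm for $\mathcal P_n^k$. Let $a(\pi)$ be the string of answers it receives on $f_\pi$, so the length $|a(\pi)|$ is the number of queries it asks. We order strings lexicographically, with $0<1$.

LEMMA 3.2. *Let $\Sigma$ be a fan and $\pi$ a permutation. Then $a(\pi)\ne a(\pi\sigma)$ for every $\sigma\in\Sigma$, and*
$$|a(\pi)|\ \ge\ \bigl|\{\sigma\in\Sigma : a(\pi)<a(\pi\sigma)\}\bigr|. \tag{3.2}$$

*Proof.* Since $\sigma([k])\neq[k]$, the algorithm has different outputs on $f_\pi$ and $f_{\pi\sigma}$. The two runs therefore coincide up to some query $x_\sigma$, which both ask and on which they receive different answers. Thus $a(\pi)\ne a(\pi\sigma)$. If $a(\pi)<a(\pi\sigma)$, it is $f_\pi$ that answers 0, so $x_\sigma\in P(\pi\sigma)\setminus P(\pi)$. By (2.1) these sets are disjoint for different $\sigma\in\Sigma$. So the permutations counted in (3.2) give distinct queries in the run on $f_\pi$. ■

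*Proof of Theorem 3.1.* Take the fan of Lemma 3.1, and choose $\pi$ so that $a(\pi)$ is lexicographically least. Then all $N$ members of the fan are counted in (3.2). ■

## 4. THE RANDOMIZED LOWER BOUND

THEOREM 4.1. *If $\mathcal P_n^k\subseteq\mathcal F$, then every randomized algorithm $\mathcal A$ for $\mathcal F$ has $\mathrm{RMC}(\mathcal A,\mathcal F)\ge N/6$. In particular, $\mathrm{RMC}(\mathcal A,\mathcal F)=\Omega(n^2)$ whenever $\mathcal P_n\subseteq\mathcal F$.*

For the proof we average (3.2) over $\pi$.

LEMMA 4.1. *Let $r\ge1$, and let $\Sigma$ be a fan with $\sigma^r=\mathrm{id}$ for all $\sigma\in\Sigma$. For $\mathcal A$ and $\mathcal F$ as in Theorem 4.1, $\mathrm{RMC}(\mathcal A,\mathcal F)\ge|\Sigma|/r$.*

*Proof.* Fix the coins of $\mathcal A$, obtaining a correct deterministic algorithm. Let $\pi$ be uniformly random and let $\sigma\in\Sigma$. By Lemma 3.2, consecutive terms of
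$$a(\pi),\ a(\pi\sigma),\ a(\pi\sigma^2),\ \dots,\ a(\pi\sigma^r)=a(\pi)$$
are different. The sequence returns to its start, so at least one of its $r$ steps is an increase. Every $\pi\sigma^m$ is uniformly distributed, so all steps are equally likely to be increases. Hence $\Pr[a(\pi)<a(\pi\sigma)]\ge1/r$, and (3.2) gives $\mathrm E\,|a(\pi)|\ge|\Sigma|/r$.

This holds for every setting of the coins, and so also on average over them. Therefore some $f_\pi$ costs $\mathcal A$ at least $|\Sigma|/r$ queries in expectation. ■

*Proof of Theorem 4.1.* By (3.1), $\sigma_{ij}$ reverses each of the intervals $[2,i]$ and $[i+2,j-1]$, and it fixes every point above $j$. It permutes the remaining points $1$, $i+1$, $j$, of which there are at most three, among themselves. Thus $\sigma_{ij}^6=\mathrm{id}$, and Lemma 4.1 applies with $r=6$. ■

## APPENDIX A

### The Tight Constant for Randomized Algorithms

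Scanning the lower neighbors of the current point in random order finds a local minimum with $n^2/4+O(n)$ expected queries [3, Section 4]. To match this, we modify the permutations $\sigma_{ij}$ into involutions, giving up at most three of them for each $j$.

THEOREM A.1. *If $\mathcal P_n^k\subseteq\mathcal F$, then every randomized algorithm $\mathcal A$ for $\mathcal F$ has*
$$\mathrm{RMC}(\mathcal A,\mathcal F)\ \ge\ \frac{(n-k)(n+k-7)}{4}.$$

For $k=2$ and for $k=3$ the right-hand side exceeds $(n^2-7n)/4$, and hence exceeds $n^2/4-8n^{3/2}$. The case $k=3$ implies [3, Theorem A.1], and the case $k=2$ extends it to $\mathcal P_n$.

*Proof.* For $k<j\le n$ and $2\le i\le j-3$, let $\tau_{ij}$ exchange $1$ with $j-1$, exchange $i+1$ with $j$, reverse each of $[2,i]$ and $[i+2,j-2]$, and fix every point above $j$. These operations act on disjoint sets, so $\tau_{ij}^2=\mathrm{id}$. We have $\tau_{ij}([s])=[s]$ for $s\ge j$, and
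$$\tau_{ij}([s])=\begin{cases}
[i+2-s,\ i]\ \cup\ \{j-1\} & \text{if } 2\le s\le i,\\
[2,\ i]\ \cup\ [i+j-s,\ j] & \text{if } i<s\le j-2,\\
[1,\ i]\ \cup\ [i+2,\ j] & \text{if } s=j-1.
\end{cases}$$
Each displayed set consists of two nonempty intervals, lying on opposite sides of the missing point $i+1$. In particular, $\tau_{ij}([k])\ne[k]$. The lower interval ends at $i$. The upper interval is $\{j-1\}$ if it is a single point, and ends at $j$ otherwise. So the set determines $(i,j)$, and the $\tau_{ij}$ form a fan of size at least
$$\sum_{j=k+1}^n (j-4)=\frac{(n-k)(n+k-7)}2 .$$
Now apply Lemma 4.1 with $r=2$. ■
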